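\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ams}{\mathrm{AMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oZ}{\overline{Z}}

\title{One bin per nuisance parameter:\\ consistent optimization of AMS under systematic uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimization of approximate median significance (AMS) when the background is not known exactly. It depends affinely on $k$ nuisance parameters, which are profiled with an arbitrary convex penalty. We determine the exact worst-case price of this uncertainty. The significance achievable with one fixed set of $K+k$ bins is at least that of an oracle which chooses a new set of $K$ bins for every value of the nuisance parameters. For all $K,k\ge1$, this fails with $K+k-1$ bins. We then show that the optimum is approached by minimizing multiclass logistic loss once and thresholding a single linear combination of the estimated probabilities. The regret in squared AMS is bounded in terms of the logistic regret. The first result holds for every $f$-divergence, and yields a reverse data processing inequality for convex composite hypotheses.
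\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a search for a new particle, collision events are sorted into a few bins, and the counts are compared with those expected from the background. The sorting is evaluated by its approximate median significance, or AMS \citep{Cowan2011}, the score used in the Higgs Boson Machine Learning Challenge \citep{Adam2014}. For one bin and a known background, \citet{Kotlowski2015} proved that AMS is optimized consistently in two stages: minimize logistic loss, then tune a threshold.

In real searches the background depends on \emph{nuisance parameters}, and a discovery must hold against all their plausible values. A classifier trained on the nominal background is then no longer optimal. This is one of the main difficulties in applying machine learning to particle physics \citep{Dorigo2020}, and two of the remedies in use concern us here. The first lets the classifier depend on the nuisance parameters, so that each value is tested with a classifier suited to it \citep{Cranmer2015,Ghosh2021}. The second keeps one classifier with a fixed set of bins, but trains it directly on an objective that includes the uncertainty \citep{Elwood2018,deCastro2019}.

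Two questions arise. How much is lost by fixing the bins? And is it necessary to give up the two-stage procedure? We answer both for backgrounds which are affine in $k$ nuisance parameters, with any convex penalty. This includes unknown normalizations of background processes and linear interpolation between templates.

Our main result is that \emph{each nuisance parameter costs one bin}:
\[
\sup_{h\text{ with }K+k\text{ bins}}\ \min_{\nu}\ \ams^2(h,\nu)\ \ge\ \min_{\nu}\ \sup_{h\text{ with }K\text{ bins}}\ \ams^2(h,\nu).
\]
There is no error term and no regularity assumption on the distribution, and the number $K+k$ is optimal for all $K,k\ge 1$. It follows that, for bounded likelihood ratios, $k+1$ bins retain the unbinned squared significance up to a logarithmic factor, whereas $k$ bins may lose a polynomial factor. For the second question, we prove a regret bound which shows that a two-stage procedure based on logistic loss is consistent for any number of bins. To our knowledge, these are the first guarantees of either kind for the profiled AMS.

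\paragraph{Related work.}
The bound of \citet{Kotlowski2015} was carried over to linear-fractional metrics by \citet{KD2017}. \citet{Narasimhan2022} give consistent multiclass algorithms for concave and linear-fractional utilities. The profiled AMS is a minimum of convex functions of the confusion matrix, and in general belongs to none of these classes. \citet{Matchev2019} study optimal binning without systematic uncertainties, and \citet{Erdmann2026} optimize bins numerically. The dual form of AMS on which we rely was used by \citet{Mackey2014}.

For two simple hypotheses, optimal quantizers threshold the likelihood ratio \citep{Tsitsiklis1993}, and a few bins preserve common divergences up to a logarithmic factor \citep{Bhatt2021,Pensia2022,Kazemi2025}; see \citet{Saha2026} for quantized e-variables. The robust versions of these results \citep{Veeravalli1994,Pensia2022} rest on least favorable distributions in the sense of Huber, which a parametric family usually lacks. Without binning, a convex null hypothesis can be replaced by its member closest to the alternative \citep{Grunwald2024}. Proposition~\ref{prop:tight} shows that no such lossless reduction exists for a fixed number of bins.

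The standard way to exchange a supremum and a minimum is to mix $k+1$ quantizers, in the spirit of \citet{Tsitsiklis1988}. It gives the displayed inequality with $(k+1)K$ bins. The closest additive result we know is that of \citet{Ghadiri2022} on fair clustering in general metric spaces, where one extra center per group gives a constant-factor approximation. Our proof uses the theorem of \citet{Hobby1965}. The idea of halving repeatedly and keeping the simpler half comes from \citet{Stromquist1985}, and our sorting step is related to the uncrossing of paths with the Monge property \citep{Aggarwal1994}.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:main} derives the results from two lemmas, which are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:generalization} treats other divergences and losses, and shows that convexity cannot be dropped.

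\section{Problem Setting}
\label{sec:setting}

\paragraph{Signal, background and nuisance parameters.}
An event is a pair $(x,y)\in X\times\{0,1,\dots,J\}$, where $y=0$ denotes signal and $y=1,\dots,J$ are background sources. In the nominal model events follow $\Pr(x,y)$, and their expected number is $n$. Let $\eta_y(x)=\Pr(y|x)$.

A nuisance vector $\nu\in\cN$ multiplies the rate of source $y$ by $\nu_y$. The set $\cN\subset\R^J$ is compact and convex, contains the nominal value $\mathbf 1=(1,\dots,1)$, and has affine dimension $k$. We assume that
\[
u_\nu(x)=\sum_{y=1}^J\nu_y\eta_y(x)\ge0\qquad\text{for all }\nu\in\cN,\ x\in X .
\]
Auxiliary measurements enter through a continuous convex \emph{penalty} $\pi\colon\cN\to[0,\infty)$ with $\pi(\mathbf 1)=0$. For example, a Gaussian constraint gives a quadratic penalty.\footnote{Every background intensity which is affine in $k$ parameters, on a compact convex range with the nominal point in its interior, has the form above. Take as sources the intensities at the vertices of a small simplex centered at the nominal point, each divided by $k+1$.} For a measurable $g\colon X\to[0,1]$, let
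\[
M(g)=n\,\E[g(x)],\qquad B_\nu(g)=n\,\E[g(x)u_\nu(x)].
\]
If each event is selected with probability $g(x)$, these are the expected counts under the nominal model with signal, and under the background-only model with parameter $\nu$.

\paragraph{Classifiers and profiled AMS.}
A \emph{classifier with $K$ bins} is a tuple $h=(h_0,\dots,h_K)$ of nonnegative measurable functions summing to $1$. It puts $x$ into bin $j\ge1$ with probability $h_j(x)$ and discards it with probability $h_0(x)$.\footnote{If the distribution of $x$ has no atoms, randomization can be removed without changing any expected count \citep{DWW1951}.} We write $\cH_K$ for the set of these classifiers. Let $d(\mu,b)=\mu\log(\mu/b)-\mu+b$, with $d(0,b)=b$ and $d(\mu,0)=\infty$ for $\mu>0$. Define
\[
\ams^2(h,\nu)=2\sum_{j=1}^K d\big(M(h_j),B_\nu(h_j)\big)+\pi(\nu),
\qquad
\ams^2(h)=\min_{\nu\in\cN}\ams^2(h,\nu).
\]
The second quantity is the profile likelihood ratio statistic for discovery, evaluated at the expected counts \citep{Cowan2011}. For $K=1$ and $k=0$ it equals $2((s+b)\log(1+s/b)-s)$, where $s$ and $b$ are the selected signal and background yields.

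We compare three quantities:
\begin{gather*}
Z_K^2=\sup_{h\in\cH_K}\min_{\nu\in\cN}\ams^2(h,\nu),
\qquad
\oZ_K^2=\min_{\nu\in\cN}\sup_{h\in\cH_K}\ams^2(h,\nu),\\
Z_\infty^2=\min_{\nu\in\cN}\big\{2n\,\E[d(1,u_\nu(x))]+\pi(\nu)\big\}.
\end{gather*}
They correspond to the best fixed classifier, to an \emph{oracle} which chooses the best classifier for each $\nu$, and to the unbinned analysis. The minima exist by lower semicontinuity. The max-min and log-sum inequalities give $Z_K^2\le\oZ_K^2\le Z_\infty^2$.

\paragraph{Quantizers.}
Fix an interval $I\subseteq\R$, a concave function $\varphi\colon I\to\R$, and a set $F\subseteq I$ of \emph{free} levels. A \emph{quantizer} $Q$ is a finite list of bins $(h_i,a_i)$, where the $h_i$ are nonnegative measurable functions summing to $1$, and $a_i\in I$ is the \emph{level} of the bin. The \emph{size} of $Q$ is the number of its bins with $a_i\notin F$. Its \emph{value} is
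\[
V_\nu(Q)=\sum_i\big(\varphi(a_i)M(h_i)-a_iB_\nu(h_i)\big),
\]
which is an affine function of $\nu$.

For AMS we take $I=(-1,\infty)$, $\varphi(a)=\log(1+a)$ and $F=\{0\}$. Then
\begin{equation}
\label{eq:fenchel}
d(\mu,b)=\sup_{a\in I}\{\varphi(a)\mu-ab\},
\end{equation}
and for $\mu,b>0$ the supremum is attained at $a=\mu/b-1$. Bins at level $0$ contribute nothing to the value and represent discarded events. For $h\in\cH_K$ and $a\in I^K$, let $(h,a)$ be the quantizer with levels $a_0=0,a_1,\dots,a_K$. The function $2V_\nu(h,a)+\pi(\nu)$ is continuous, concave in $a$ and convex in $\nu$, and $\cN$ is compact. So \eqref{eq:fenchel} and the minimax theorem \citep{Sion1958} give
\begin{equation}
\label{eq:dual}
\ams^2(h)=\sup_{a\in I^K}\min_{\nu\in\cN}\big\{2V_\nu(h,a)+\pi(\nu)\big\}.
\end{equation}

\paragraph{Logistic loss and threshold classifiers.}
Given $f\colon X\to\R^{J+1}$, let $\hat\eta_y(x)=e^{f_y(x)}/\sum_{y'}e^{f_{y'}(x)}$. The logistic loss of $f$ on $(x,y)$ is $-\log\hat\eta_y(x)$. The \emph{logistic regret} is the excess of the expected loss over its infimum:
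\[
R_{\log}(f)=\E\big[\mathrm{KL}(\eta(x)\,\|\,\hat\eta(x))\big].
\]
Put $\hat u_\nu(x)=\sum_{y\ge1}\nu_y\hat\eta_y(x)$. A classifier in $\cH_N(f)\subseteq\cH_N$ is given by a vector $\nu\in\cN$ and at most $N$ thresholds, which divide the real line into intervals. It sorts events by the interval containing $\hat u_\nu(x)$, and discards one chosen interval.

We call $f$ \emph{tie-free} if $\Pr(\hat u_\nu(x)=\theta)=0$ for all $\nu\in\cN$ and $\theta>0$. This can always be arranged. With $f_1,\dots,f_J$ fixed, the equation $\hat u_\nu=\theta$ has at most one solution in $f_0$. Hence adding independent uniform noise on $[-\epsilon,\epsilon]$ to $f_0$, and regarding the noise as an extra feature, removes all ties. It increases $R_{\log}(f)$ by at most $\epsilon$.

\section{Main Result}
\label{sec:main}

Any average of the values of several quantizers is itself the value of a quantizer: send each event to one of them at random and keep all their bins. The key lemma says that nearly all these bins are unnecessary.

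\begin{lemma}
\label{lem:average}
Let $q$ be a power of two, and let $Q_1,\dots,Q_q$ be quantizers of size at most $K$. There is a quantizer $Q$ of size at most $K+k$ such that
\[
V_\nu(Q)\ge\frac1q\sum_{i=1}^qV_\nu(Q_i)\qquad\text{for all }\nu\in\cN.
\]
This holds for arbitrary $I$, $\varphi$ and $F$. It remains true if $M=M_\nu$ is any finite nonnegative measure and $B_\nu$ any finite signed measure, both affine in $\nu$.
\end{lemma}

We prove the lemma in Section~\ref{sec:proof1}. The bound does not depend on $q$, so the lemma can be applied to an arbitrarily fine approximation of an optimal mixed strategy. This gives our main theorem.

\begin{theorem}
\label{thm:main}
For every model with $k$ nuisance parameters and every $K\ge1$,
\[
Z_{K+k}^2\ \ge\ \oZ_K^2 .
\]
\end{theorem}

\begin{proof}
Fix a real $t<\oZ_K^2$. By \eqref{eq:fenchel}, for every $\nu$ there is a quantizer $Q$ of size at most $K$ with $2V_\nu(Q)+\pi(\nu)>t$. The inequality persists in a neighborhood of $\nu$. By compactness, there are finitely many such quantizers $Q_i$ with
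\[
\min_\nu\max_i\{2V_\nu(Q_i)+\pi(\nu)\}>t.
\]
Since these functions are convex in $\nu$, the minimax theorem provides a probability vector $w$ with
\[
\min_\nu\Big\{2\sum_iw_iV_\nu(Q_i)+\pi(\nu)\Big\}>t .
\]
The functions $V_\nu(Q_i)$ are bounded on $\cN$. We may therefore perturb $w$ so that all $qw_i$ are integers for some power of two $q$, keeping the strict inequality. Apply Lemma~\ref{lem:average} to the list with $qw_i$ copies of $Q_i$. We get a quantizer $Q$ of size at most $K+k$ with $2V_\nu(Q)+\pi(\nu)>t$ for all $\nu$. Discarding its bins at level $0$ gives $h\in\cH_{K+k}$, and $\ams^2(h)>t$ by \eqref{eq:dual}.
\end{proof}

The count agrees with the familiar practice of adding one control region for each unknown normalization. The theorem, however, does not assume that any region is pure or free of signal. None of the extra bins can be spared.

\begin{proposition}
\label{prop:tight}
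For all $K,k\ge1$ and $\rho\ge16$, there is a model with $k$ nuisance parameters, $\pi=0$, $n\le2\rho^{2(K+k)}$ and $1-1/\rho\le u_\nu\le1$, such that
\[
\oZ_K^2\ge K-1+\frac1{(k+1)^2},
\qquad
Z_{K+k-1}^2\le(K-1)\frac{\rho}{\rho-1}+\frac2{\sqrt\rho}.
\]
In particular, $Z_{K+k-1}^2<\oZ_K^2$ for large $\rho$.
\end{proposition}

\begin{proof}
Let $X=\{1,\dots,K+k\}$. Let $t$ range over the probability vectors on $\{1,\dots,k+1\}$, and put $t_x=1$ for $x>k+1$. Set
\[
M(\{x\})=\rho^{2x},\qquad B^t(\{x\})=\rho^{2x}-t_x\rho^x .
\]
This is a model of the required form. The $k+1$ sources are the measures $B^t/(k+1)$ at the vertices of the simplex, $\nu=(k+1)t$, and the signal is $M-B^t$ at the uniform $t$. From $d(\mu,\mu-s)=\int_0^s z/(\mu-z)\,dz$ we get
\begin{equation}
\label{eq:point}
t_x^2\le2d\big(M(\{x\}),B^t(\{x\})\big)\le t_x^2\frac{\rho}{\rho-1}.
\end{equation}
The oracle can use one bin for each of the $K-1$ points $x>k+1$, and one for a point $x\le k+1$ with $t_x\ge1/(k+1)$. This proves the first inequality.

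For the second, we use \eqref{eq:dual}. Fix $h\in\cH_{K+k-1}$ and its levels. The $K+k$ intervals $(\rho^{-x-1/2},\rho^{-x+1/2})$ are disjoint, so one of them, say the one with $x=z$, contains no level. Let $t$ be the vertex at $z$ if $z\le k+1$, and any vertex otherwise. Exactly $K$ points, $z$ among them, have $t_x=1$, and the others have $t_x=0$. By \eqref{eq:fenchel} and \eqref{eq:point}, the points $x\ne z$ contribute at most $(K-1)\rho/(\rho-1)$ to $2V_\nu$.

The contribution of $z$ to $V_\nu$ is an average, over the levels $a$, of
\[
a\rho^z-\rho^{2z}\psi(a),\qquad\text{where }\psi(a)=a-\log(1+a)\ge0 .
\]
If $a\le\rho^{-z-1/2}$, this is at most $\rho^{-1/2}$. Otherwise $a\ge a'=\rho^{-z+1/2}$. The function $\psi$ is convex, $\psi(0)=0$, and $\psi(a')\ge a'^2/4$ since $a'\le1$. Hence $\psi(a)/a\ge a'/4\ge\rho^{-z}$, and the expression is at most $0$.
\end{proof}

Theorem~\ref{thm:main} transfers guarantees for a known background to an uncertain one. We illustrate this with a dyadic binning of the kind used for simple hypotheses by \citet{Bhatt2021} and \citet{Pensia2022}.

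\begin{corollary}
\label{cor:fraction}
Suppose that $|\log u_\nu(x)|\le L$ for all $\nu$ and $x$, and that $Z_\infty>0$. Put $\epsilon=\min\{1,L,Z_\infty/(2\sqrt n)\}$ and $\Gamma=2+2\lfloor\log_2(L/\epsilon)\rfloor$. Then for every $N>k$,
\[
Z_N^2\ge\frac14\min\Big\{1,\frac{N-k}{\Gamma}\Big\}Z_\infty^2 .
\]
\end{corollary}

\begin{proof}
Fix $\nu$, and write $\lambda(x)=-\log u_\nu(x)$ and $D_\nu=2n\,\E[d(1,u_\nu)]$. If $|\lambda|<\epsilon$, then $d(1,u_\nu)=e^{-\lambda}-1+\lambda\le\epsilon^2$. Such points contribute at most $Z_\infty^2/2$ to $D_\nu$. Divide the others into $\Gamma$ classes by the sign of $\lambda$ and by $i=\lfloor\log_2(|\lambda|/\epsilon)\rfloor$.

The function $z\mapsto z-(e^z-1)u_\nu(x)$ is concave, vanishes at $0$, and has maximum $d(1,u_\nu(x))$ at $\lambda(x)$. Throughout a class, the number $z=\pm2^i\epsilon$ lies between $\lambda/2$ and $\lambda$, so it earns at least half of this maximum. Let $K=N-k$ and $\kappa=\min\{1,K/\Gamma\}$. Use as bins the $\min\{K,\Gamma\}$ classes which contribute most to $D_\nu$, with levels $a=e^z-1$. Since $\pi\ge0$ and $D_\nu+\pi(\nu)\ge Z_\infty^2$,
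\[
\sup_{h\in\cH_K}\ams^2(h,\nu)\ge\frac\kappa2\Big(D_\nu-\frac{Z_\infty^2}2\Big)+\pi(\nu)\ge\frac\kappa4Z_\infty^2 .
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

Thus the worst-case behavior changes abruptly between $k$ and $k+1$ bins. If $L$ is bounded and $Z_\infty$ is bounded away from zero, then $k+1$ bins retain a fraction $\Omega(1/\log n)$ of $Z_\infty^2$. By Proposition~\ref{prop:tight} with $K=1$, the fraction retained by $k$ bins can be $O(k^2n^{-1/(4k+4)})$.

We turn to learning the bins. With the convention $\nu_0=0$, let
\[
\omega=\max_{\nu\in\cN}\ \max_{0\le y,y'\le J}|\nu_y-\nu_{y'}|.
\]
For a classifier $h$ with finite AMS, let $\nu_h$ minimize $\ams^2(h,\cdot)$, and define
\[
r(h)=\max_{j\ge1:\,M(h_j)>0}\Big|\frac{M(h_j)}{B_{\nu_h}(h_j)}-1\Big| ,
\]
with $r(h)=0$ if all bins are empty. This is the largest relative deviation of a bin from its fitted background.

\begin{lemma}
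\label{lem:regret}
For every $h\in\cH_N$ with finite AMS and every tie-free $f$, there is $\hat h\in\cH_N(f)$ with
\[
\ams^2(h)-\ams^2(\hat h)\le4n\,\omega\,r(h)\sqrt{\tfrac12R_{\log}(f)} .
\]
\end{lemma}

The proof is in Section~\ref{sec:proof2}. For $N=1$ and $k=0$ we have $\omega=1$ and $r(h)=s/b$, and we recover the bound of \citet{Kotlowski2015} up to normalization and an absolute constant. In general, the lemma shows that one scalar score suffices, however many bins and nuisance parameters there are.

\begin{theorem}
\label{thm:learning}
Suppose that $|1/u_\nu(x)-1|\le r$ for all $\nu$ and $x$. For every tie-free $f$ and every $N\ge1$,
\[
\sup_{h\in\cH_N(f)}\ams^2(h)\ \ge\ Z_N^2-4n\,\omega\,r\sqrt{\tfrac12R_{\log}(f)} .
\]
For $N=K+k$, the same bound holds with the oracle value $\oZ_K^2$ in place of $Z_N^2$.
\end{theorem}

\begin{proof}
For a nonempty bin, $M(h_j)/B_\nu(h_j)$ is a weighted average of $1/u_\nu(x)$. So every $h\in\cH_N$ has finite AMS and $r(h)\le r$. Apply Lemma~\ref{lem:regret} and take the supremum over $h$. The last claim follows from Theorem~\ref{thm:main}.
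\end{proof}

Hence the following procedure is consistent for the profiled AMS:
\begin{enumerate}
\item Learn $f$ by minimizing multiclass logistic loss on the nominal sample, with one class for the signal and one for each background source.
\item Choose $\nu$, the thresholds and the discarded interval so as to maximize the profiled AMS.
\end{enumerate}
Given the sources, the first step does not involve the penalty, the range $\cN$ or the number of bins. The second is a search over $N+k$ real parameters. It is not a convex problem, and we make no claim about its running time.

Step 2 can be carried out on an independent validation sample of size $m$. Under the assumption of Theorem~\ref{thm:learning}, the supremum in \eqref{eq:dual} is attained at levels in $[1/\omega-1,r]$, by \eqref{eq:saddle} below and $u_\nu\le\omega$. For such levels, $V_\nu(h,a)$ is a linear function with bounded coefficients of the joint probabilities of bin and label. Each bin of a classifier in $\cH_N(f)$ is an intersection of two half-spaces in the vector $\hat\eta(x)$, and these sets have finite VC-dimension. With high probability, all these probabilities are thus estimated uniformly within $O(1/\sqrt m)$ \citep{DGL1996}. Maximizing the empirical version of \eqref{eq:dual}, with levels restricted to this range, therefore costs an additional $O(1/\sqrt m)$. The constant depends on $n,N,J,\omega,r$ and the confidence level.

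\section{Proof of Lemma \ref{lem:average}}
\label{sec:proof1}

We prove the general form of the lemma. For a bin $(g,a)$, let $v(g,a)$ denote the function
\[
\nu\mapsto\varphi(a)M_\nu(g)-aB_\nu(g).
\]
It belongs to the space of affine functions on $\cN$, which has dimension $k+1$. Inequalities between such functions are meant pointwise on $\cN$. Note that $v(g,a)$ is linear in $g$, and concave in $a$ when $g\ge0$.

\paragraph{Reduction to a halving step.}
It suffices to prove the following claim.
\begin{quote}
\emph{Given $2p$ quantizers of total size $N$ and total value $S_0$, there are $p$ quantizers of total size at most $(N+k+1)/2$ and total value at least $S_0/2$.}
\end{quote}
Indeed, if $N\le2pK+k$, then the new total size is an integer not exceeding $pK+k+\frac12$, so it is at most $pK+k$. The average value does not decrease. Starting from $Q_1,\dots,Q_q$ and halving $\log_2q$ times gives the lemma.

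To prove the claim, we rearrange the $2p$ quantizers into $p$ chains, each of which covers every event twice. We then split all the chains at once, using $k+1$ cuts in total, and show that each cut costs at most one bin.

\paragraph{Passing to consecutive levels.}
Pool the bins of the $2p$ quantizers and sort them as $(h_1,a_1),\dots,(h_m,a_m)$, with $a_1\le\dots\le a_m$. Here $m\ge2p$, and exactly $N$ of the levels are not free. A \emph{window} is a set of $2p$ consecutive indices. For a set $A$ of indices, let
\[
z_A=\sum_{i\in A}(a_i,\varphi(a_i))\in\R^2 .
\]

We claim that for every $A$ with $|A|=2p$ there is a probability vector $(\lambda_{A,W})_W$ on the windows such that
\begin{equation}
\label{eq:window}
\sum_{i\in A}a_i=\sum_W\lambda_{A,W}\sum_{i\in W}a_i,
\qquad
\sum_{i\in A}\varphi(a_i)\le\sum_W\lambda_{A,W}\sum_{i\in W}\varphi(a_i).
\end{equation}
If not, $z_A$ lies outside the closed convex set $\operatorname{conv}\{z_W\}+(\{0\}\times(-\infty,0])$. By separation, there are $\alpha\in\R$ and $\beta\ge0$ such that the sum of the numbers $\alpha a_i+\beta\varphi(a_i)$ over $A$ exceeds their sum over every window. But $a\mapsto\alpha a+\beta\varphi(a)$ is concave, so this sequence is first nondecreasing and then nonincreasing. Its $2p$ largest terms can therefore be chosen consecutive, a contradiction.

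For each $x$, draw one bin from each quantizer independently, bin $i$ having probability $h_i(x)$. Let $P_A(x)$ be the probability that the set of drawn indices is $A$. Then $\sum_AP_A=1$ and $\sum_{A\ni i}P_A=h_i$. The functions $g_W=\sum_A\lambda_{A,W}P_A$ are measurable, nonnegative, and sum to $1$. By \eqref{eq:window} and $M_\nu\ge0$,
\[
S_0=\sum_A\sum_{i\in A}v(P_A,a_i)\ \le\ \sum_W\sum_{i\in W}v(g_W,a_i)=:S .
\]

\paragraph{Forming the chains.}
Divide the indices $1,\dots,m$ into residue classes modulo $p$, called \emph{chains}. Every window contains exactly two elements of each chain, and they are consecutive in that chain.

Consider one chain, with levels $b_1\le\dots\le b_l$, where $l\ge2$. For $t=1,\dots,l-1$, let $e_t$ be the sum of $g_W$ over the windows containing its $t$-th and $(t+1)$-st elements. Then $\sum_te_t=1$, and
\[
S=\sum_{\text{chains}}\ \sum_{t=1}^{l-1}\big(v(e_t,b_t)+v(e_t,b_{t+1})\big).
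\]
Represent the chain by the segment $[1,l]$. We call $(t,t+1)$ an \emph{edge}, and $(t-1,t+1)\cap(1,l)$ the \emph{star} of $t$. For an interval $U\subseteq[1,l]$, put
\[
e(U)=\sum_{t=1}^{l-1}|U\cap(t,t+1)|\,e_t ,
\]
where $|\cdot|$ denotes length. In this notation, $S$ is the sum of $v(e(\text{star of }t),b_t)$ over all chains and all $t=1,\dots,l$.

\paragraph{Cutting the chains.}
The theorem of \citet{Hobby1965} states that for any $s$ integrable real functions on an interval, there is a piecewise constant function $\sigma$ with values $\pm1$ and at most $s$ sign changes, whose product with each of the $s$ functions has integral zero.

Lay the $p$ segments end to end. On the edge $(t,t+1)$ of a chain, define
\[
\Phi(\tau)=(-1)^t\big(v(e_t,b_t)-v(e_t,b_{t+1})\big).
\]
This step function takes values in a space of dimension $k+1$. Hence there is a $\sigma$ with $\int\sigma\Phi=0$ which has at most $k+1$ sign changes on all the chains together. We call the sign changes \emph{cuts}.

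The cuts divide each star into open intervals, called \emph{pieces}. To a piece $U$ of the star of $t$ we attach the bin $(e(U),b_t)$ and the \emph{color} $(-1)^t\sigma(U)\in\{-1,+1\}$. Apart from finitely many points, each point of a chain lies in exactly two pieces, and these have opposite colors. So within a chain, the functions $e(U)$ of either color sum to $\sum_te_t=1$.

Each color therefore yields $p$ quantizers, one per chain. Let $S^+$ and $S^-$ be their total values. By linearity of $v$ in its first argument,
\[
S^++S^-=S,\qquad S^+-S^-=\int\sigma\Phi=0 .
\]
Thus both colors have total value $S/2\ge S_0/2$.

\paragraph{Counting the bins.}
Without cuts there would be one piece per star, and the two colors together would have size $N$. A cut adds one piece for each star which contains it. A cut at an integer point of a chain, including its ends, lies in at most one star and adds at most $1$ to the size.

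Now consider an edge $(t,t+1)$ which contains $j\ge1$ cuts. They add $j$ pieces to the star of $t$ and $j$ pieces to the star of $t+1$. If $b_t$ or $b_{t+1}$ is free, the size grows by at most $j$. Otherwise it grows by $2j$, and we recover at least $j$ by merging bins, as follows.

Take the $j$ pieces of the star of $t$ to the right of the first cut in this edge, and the $j$ pieces of the star of $t+1$ to the left of the last cut. All $2j$ of them lie inside the edge, so their functions $e(U)$ are positive multiples of $e_t$. Any bins $(\gamma_ie_t,c_i)$ of one quantizer, with $\gamma_i>0$, can be replaced by the single bin
\[
(\gamma e_t,\bar c),\qquad \gamma=\sum_i\gamma_i,\qquad \bar c=\frac1\gamma\sum_i\gamma_ic_i\in I .
\]
By concavity of $v(e_t,\cdot)$, this does not decrease the value. Merge in this way those of the $2j$ pieces which share a color.
\begin{itemize}
\item If $j\ge2$, at most two bins remain, so we save at least $2j-2\ge j$.
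\item If $j=1$, the two pieces lie on opposite sides of the cut and belong to stars of opposite parity. They have the same color, so we save at least $1$.
\end{itemize}
Different edges involve different pieces, so all these merges can be made together.

\paragraph{Finishing the proof.}
After merging, the two colors together have size at most $N+k+1$, and each has total value at least $S_0/2$. The color of smaller size satisfies the claim. \hfill$\square$

\section{Proof of Lemma \ref{lem:regret}}
\label{sec:proof2}

Like the proof of \citet{Kotlowski2015}, the argument linearizes AMS at the comparator and ends with Pinsker's inequality. In between, we solve a minimax problem in the model estimated by $f$.

We use the following observation twice. Suppose that $\nu'$ minimizes $G+\pi$ on $\cN$, and that $G$ is differentiable at $\nu'$, with tangent affine function $G_0$. Then $\nu'$ also minimizes $G_0+\pi$. Otherwise, by convexity, $G_0+\pi$ would decrease at a linear rate along a segment starting at $\nu'$, and so would $G+\pi$.

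\paragraph{Linearizing at the comparator.}
If $M(h_j)=0$, then $B_\nu(h_j)=0$ for all $\nu$, and we put $a_j=0$. Otherwise $B_{\nu_h}(h_j)>0$, because $\ams^2(h)$ is finite, and we put $a_j=M(h_j)/B_{\nu_h}(h_j)-1$. Let $a_0=0$. Since $\partial d(\mu,b)/\partial b=1-\mu/b$, the function $2V_\nu(h,a)$ is the tangent at $\nu_h$ to $\ams^2(h,\nu)-\pi(\nu)$. By the observation,
\begin{equation}
\label{eq:saddle}
\ams^2(h)=\min_\nu\big\{2V_\nu(h,a)+\pi(\nu)\big\}.
\end{equation}

\paragraph{Solving the estimated problem.}
Keep these levels fixed. For $h'\in\cH_N$, define
\[
\hat V_\nu(h')=n\,\E\Big[\sum_{j=0}^Nh'_j(x)\big(\varphi(a_j)-a_j\hat u_\nu(x)\big)\Big],
\qquad
G(\nu)=2n\,\E\Big[\max_{0\le j\le N}\big(\varphi(a_j)-a_j\hat u_\nu(x)\big)\Big].
\]
Let $\hat\nu$ minimize the continuous function $G+\pi$ on $\cN$. Let $\hat h$ send $x$ to the smallest index which attains the maximum at $\hat\nu$.

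Two lines $u\mapsto\varphi(a_j)-a_ju$ with distinct levels cross at a positive $u$, because $\varphi$ is strictly increasing. The upper envelope of the lines has at most $N$ breakpoints, and the line of level $0$ is on top at $u=1$. As $f$ is tie-free, the maximizing level is unique for almost every $x$, and $\hat h$ agrees almost surely with a member of $\cH_N(f)$.

The integrand in $G$ is Lipschitz in $\nu$ uniformly in $x$, and is differentiable at $\hat\nu$ for almost every $x$. By dominated convergence, $G$ is differentiable at $\hat\nu$, with tangent $2\hat V_\nu(\hat h)$. The observation now gives
\begin{equation}
\label{eq:plugin}
\min_\nu\big\{2\hat V_\nu(\hat h)+\pi(\nu)\big\}=G(\hat\nu)+\pi(\hat\nu)\ge2\hat V_{\hat\nu}(h)+\pi(\hat\nu).
\end{equation}

\paragraph{Finishing the proof.}
The vectors $\eta(x)$ and $\hat\eta(x)$ both sum to $1$, so $|u_\nu(x)-\hat u_\nu(x)|\le\frac\omega2\|\eta(x)-\hat\eta(x)\|_1$. By the inequalities of Pinsker and Jensen, for every $h'\in\cH_N$ and $\nu\in\cN$,
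\[
|V_\nu(h',a)-\hat V_\nu(h')|\le n\,r(h)\,\E|u_\nu(x)-\hat u_\nu(x)|\le n\,r(h)\,\omega\sqrt{\tfrac12R_{\log}(f)}=:\Delta .
\]
Using \eqref{eq:dual}, \eqref{eq:plugin} and \eqref{eq:saddle} in turn,
\begin{align*}
\ams^2(\hat h)&\ge\min_\nu\big\{2\hat V_\nu(\hat h)+\pi(\nu)\big\}-2\Delta\\
&\ge2V_{\hat\nu}(h,a)+\pi(\hat\nu)-4\Delta\ \ge\ \ams^2(h)-4\Delta .
\end{align*}
This proves the lemma. \hfill$\square$

\section{Generalization beyond AMS and logistic loss}
\label{sec:generalization}

The logistic loss was used only to bound $\E\|\eta(x)-\hat\eta(x)\|_1$. Any surrogate whose regret controls this distance, such as the squared error of the probability estimates, can take its place in Lemma~\ref{lem:regret}.

Theorem~\ref{thm:main} extends to all $f$-divergences, with both hypotheses uncertain. Given a convex $\gamma\colon(0,\infty)\to\R$, let $D_\gamma(P\|P')=\sum_jP'_j\gamma(P_j/P'_j)$, extended by lower semicontinuity to vectors with zero entries. Let $\mathcal T_K$ be the set of Markov kernels, or channels, from $X$ to $\{1,\dots,K\}$. No output is discarded here.

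\begin{theorem}
\label{thm:general}
Let $\mathcal C$ be a compact convex set of pairs of probability measures on $X$, of affine dimension $k$. Then for every $K\ge1$,
\[
\sup_{T\in\mathcal T_{K+k}}\ \min_{(P,P')\in\mathcal C}D_\gamma(TP\|TP')
\ \ge\
\min_{(P,P')\in\mathcal C}\ \sup_{T\in\mathcal T_K}D_\gamma(TP\|TP').
\]
\end{theorem}

\begin{proof}
Let $\gamma^*$ be the convex conjugate of $\gamma$, and $I$ the interval on which it is finite. Each term of $D_\gamma$ equals $\sup_{a\in I}\{aP_j-\gamma^*(a)P'_j\}$. Repeat the proof of Theorem~\ref{thm:main} with this identity in place of \eqref{eq:fenchel}. Take $\cN=\mathcal C$, $\pi=0$, $\varphi=-\gamma^*$, $F=\emptyset$, and $M_\nu=P'$, $B_\nu=-P$ for $\nu=(P,P')$. The general form of Lemma~\ref{lem:average} gives a quantizer with at most $K+k$ bins in all, and its value bounds the divergence of the corresponding channel from below.
\end{proof}

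As an application, let $X$ be finite and $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. \citet[Corollary 3.4]{Pensia2022} prove that if $H^2(P,P')=\delta>0$ and $K\ge2$, then some $T\in\mathcal T_K$ has
\[
H^2(TP,TP')\ge\frac{\delta}{1800\max\{1,\log(4/\delta)/K\}} .
\]
The right side increases with $\delta$, and the set of channels is compact. Applying Theorem~\ref{thm:general} to $\mathcal C=\mathcal P\times\mathcal P'$ thus gives the following.

\begin{corollary}
Let $\mathcal P$ and $\mathcal P'$ be compact convex sets of distributions on a finite set. Put $k=\dim\mathcal P+\dim\mathcal P'$, and suppose that $\delta=\min_{P\in\mathcal P,P'\in\mathcal P'}H^2(P,P')>0$. For every $N\ge k+2$ there is a single channel $T\in\mathcal T_N$ such that, for all $P\in\mathcal P$ and $P'\in\mathcal P'$,
\[
H^2(TP,TP')\ge\frac{\delta}{1800\max\{1,\log(4/\delta)/(N-k)\}} .
\]
\end{corollary}

Two convex sets at squared Hellinger distance $\delta'$ can be tested against each other with $O(1/\delta')$ samples \citep[Chapter 16]{LeCam1986}. The sets $T\mathcal P$ and $T\mathcal P'$ are convex. Hence $O(\delta^{-1}\max\{1,\log(4/\delta)/(N-k)\})$ identical sensors, each sending one of $N$ messages, distinguish $\mathcal P$ from $\mathcal P'$ without shared randomness.

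Finally, convexity of the family is essential. Let $P'$ be uniform on $\{0,1\}^{k+1}$, and let $P_i$ be uniform on $\{x:x_i=1\}$. The $k+1$ pairs $(P_i,P')$ span an affine space of dimension $k$. For each pair, a channel with two outputs achieves Kullback--Leibler divergence $\log2$. Now let $T\in\mathcal T_N$ have input $x\sim P'$ and output $z$. The coordinates of $x$ are independent, so in terms of mutual information $\mathrm I$,
\[
\sum_{i=1}^{k+1}\mathrm{KL}(TP_i\|TP')\le2\sum_{i=1}^{k+1}\mathrm I(x_i;z)\le2\,\mathrm I(x;z)\le2\log N .
\]
Matching the oracle on this nonconvex family therefore requires $N\ge2^{(k+1)/2}$ outputs. For any compact convex family of the same dimension, $k+2$ outputs suffice.

\end{document}
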